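\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic,algorithm}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\er}[1]{\langle #1\rangle}

\title{Companion dqds for polynomials with positive roots: global convergence, and backward stability for robustly real roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhlobich's dqds algorithm for companion matrices uses no pivoting and a naive shift, yet it finds accurate roots of polynomials on which QR-based solvers fail. We show that it has a hidden total positivity when the roots are positive. For every such polynomial, multiple roots included, the exact iteration with the trailing diagonal entry as shift never breaks down, and the accumulated shifts increase to the smallest root at an explicit geometric rate. We then analyze an equivalent two-parameter form, with a scale-invariant deflation test, in floating point arithmetic without overflow or underflow. Let $n$ be the degree, $u$ the unit roundoff, $\ell=\lceil\log_2(1/u)\rceil$ and $\Delta=100n^4\ell u\le 1/4$. If the roots stay real and simple under relative changes of size $4\Delta$ in the coefficients, the algorithm stops after $\mathcal O(n^2\ell)$ operations. Its output is then the exact set of roots of one polynomial, every coefficient of which is within relative distance $\Delta$ of the given one.
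\end{abstract}

\begin{keywords}
dqds algorithm, companion matrix, total positivity, global convergence, coefficientwise backward error
\end{keywords}

\begin{AMS}
15B48, 65F15, 65G50, 65H04
\end{AMS}

\section{Introduction}
Zhlobich \cite{Z12} carried the dqds algorithm of Fernando and Parlett \cite{FP94} over to Hessenberg quasiseparable matrices, and so obtained a root finder based on the companion matrix. His experiments contain an unexplained fact. On $\prod_{i\le n}(x-0.6^i)$ with $n=40$ and $50$, the method found all roots with relative error below $2\cdot10^{-11}$, while the QR-based codes returned some roots with no correct digit. All three deterministic families of test polynomials in \cite{Z12} have positive roots. This suggests a question: \emph{does positivity of the roots do for companion dqds what positive definiteness does for tridiagonal dqds?}

There is no obvious reason why it should. The triangular factor $U$ has entries of both signs, and the leading submatrices of the companion matrix can have non-real eigenvalues, so interlacing is not available. The known results for the two families of methods are as follows.
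\begin{itemize}
\item[\textbf{QR:}] The fast companion QR algorithm has a backward error that is small relative to the norm of the coefficient vector \cite{AMRVW18}. This does not protect small coefficients, and no root finder has a small relative backward error in every coefficient of every polynomial \cite{MV15}. Tisseur and Van Barel \cite{TV21} bound an intermediate measure, which for positive roots is the coefficientwise one. Their proof assumes that QZ commits graded errors, and this is listed as open in \cite{P26}. These analyses do not bound the number of iterations. Convergence in finite precision is known for Hessenberg QR with specially designed shifts and normwise error bounds \cite{BGS22}.

\item[\textbf{LR:}] Accuracy and convergence of dqds are well understood for positive definite tridiagonal matrices \cite{FP94,AMMS08,LGP14}. In the unsymmetric case breakdown and element growth are possible \cite{FP12}. Root finding by the unshifted qd table, and sign patterns in that table, go back to Rutishauser \cite{R54,R63}. Its rounding errors are studied in \cite{DBJC17}. Shifted LR is related to the Jenkins--Traub iteration \cite{DT71}, whose convergence theorem requires a long enough preliminary stage with a fixed shift \cite{JT70}.
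\end{itemize}

We answer the question affirmatively, in the following sense.
\begin{itemize}
\item If the roots are positive, the iterates stay in a set described by a totally nonnegative matrix, and the naive shift never passes the smallest root (Theorem~\ref{thm:inv}).
\item In exact arithmetic the iteration converges to the smallest root of every such polynomial, with explicit bounds valid from the first step (Theorem~\ref{thm:exact}).
\item In floating point arithmetic it finds all roots in $\mathcal O(n^2\log(1/u))$ operations with coefficientwise backward error $\mathcal O(n^4u\log(1/u))$, provided perturbations of that order keep the roots real and simple (Theorem~\ref{thm:main}).
\end{itemize}
The last bound contains no growth factor, condition number or ratio of coefficients. Its hypothesis concerns only the input, and no extra precision is used. Polynomials of this kind can also be treated by Newton's method with deflation \cite{PW71}, but we know of no earlier guarantee of both termination and coefficientwise backward stability for an LR or QR iteration on a companion matrix.

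The exact results apply to the recurrences of \cite{Z12} as they stand. The rounding analysis is for an algebraically equivalent form with half as many parameters and a different deflation test. It does not conflict with the remark in \cite{Z12} that dqds is not backward stable, since we measure the error in the polynomial and not in the triangular factors.

Several ingredients have precedents. The two-parameter form belongs to the family of discrete relativistic Toda recurrences and their shifted relatives \cite{KMT22,MT13}. Totally positive triangular matrices describe distinguished solutions of the Toda lattice of opposite sign in the work of Rietsch and O'Connell \cite{R03,O13}, which suggested our invariant set. The analysis of a single step follows the mixed error analysis of \cite{FP94}.

Section~\ref{sec:form} derives the two-parameter form and Section~\ref{sec:tp} constructs the invariant set. Section~\ref{sec:exact} treats exact arithmetic, and Sections~\ref{sec:step} and~\ref{sec:main} treat rounding errors. Section~\ref{sec:tests} returns to the test polynomials.

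\section{A two-parameter form of companion dqds}\label{sec:form}
Let $n\ge2$ and $p(x)=\prod_{i=1}^n(x-x_i)$ with $x_1\ge\dots\ge x_n>0$. To remove signs we work with
\[
P(z)=\prod_{i=1}^n(z+x_i)=\sum_{k=0}^n c_kz^{n-k},\qquad c_0=1,\quad c_k>0.
\]
The algorithm of \cite[\S\S4, 6.1]{Z12} stores a unit lower bidiagonal matrix $L$ with subdiagonal $s_k$, and an upper triangular matrix $U$ with diagonal $d_k$ and entries $g_ih_j$ for $i<j$. Initially $LU$ is the companion matrix of $p$:
\[
s_k=c_{k-1}/c_k,\quad d_k=c_k/c_{k-1},\quad g_k=(-1)^k/c_{k-1},\quad h_k=(-1)^kc_k .
\]
One step computes $\widehat L\widehat U=UL-\sigma I$. It sets $t_1=d_1-\sigma$ and, for $k=1,\dots,n-1$,
\begin{equation}\label{eq:orig}
\begin{gathered}
\widehat h_k=h_k+s_kh_{k+1},\quad \widehat g_k=g_k-\widehat s_{k-1}\widehat g_{k-1},\quad
\widehat d_k=t_k+s_k\widehat g_kh_{k+1},\\
\widehat s_k=s_kd_{k+1}/\widehat d_k,\quad t_{k+1}=t_kd_{k+1}/\widehat d_k-\sigma .
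\end{gathered}
\end{equation}
Here $\widehat s_0\widehat g_0=0$, $\widehat d_n=t_n$ and $\widehat h_n=h_n$, and $h_1$ is carried along only for convenience. The experiments in \cite{Z12} shift by the trailing diagonal entry of the current iterate. We take this iterate to be $UL$, so that the \emph{naive shift} is $\sigma=d_n$.

Let $S$ be the sum of the shifts used so far, and put
\[
\rho_k=-s_kh_{k+1}/h_k,\qquad \psi_k=1-\rho_k,\qquad y_k=\rho_k/\psi_k,
\]
with $\rho_0=\rho_n=0$. The numbers $d_k$ and $\rho_k$ are unchanged by diagonal balancing. Initially
\begin{equation}\label{eq:init}
S=0,\qquad d_k=c_k/c_{k-1},\qquad \rho_k=d_{k+1}/d_k,
\end{equation}
and $g_kh_k=d_k+S$.

\begin{proposition}\label{prop:equiv}
Suppose that all $h_k$ and $\psi_k$ are nonzero and that $g_kh_k=d_k+S$ for $k<n$. Then \eqref{eq:orig} gives $\widehat S=S+\sigma$, $t_1=d_1-\sigma$ and
\begin{equation}\label{eq:step}
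\widehat d_k=\psi_k(t_k-y_k\widehat S),\quad q_k=d_{k+1}/\widehat d_k,\quad
\widehat\rho_k=y_kq_k\psi_{k+1},\quad t_{k+1}=t_kq_k-\sigma,
\end{equation}
where only the first formula is used for $k=n$. Moreover $\widehat h_k\ne0$, and $\widehat g_k\widehat h_k=\widehat d_k+\widehat S$ for $k<n$.
\end{proposition}
\begin{proof}
From \eqref{eq:orig} we have $t_k+\sigma=d_k-\widehat s_{k-1}\widehat g_{k-1}h_k$. Hence $\widehat g_kh_k=t_k+\widehat S$ and $\widehat d_k=t_k-\rho_k(t_k+\widehat S)$, that is,
\begin{equation}\label{eq:dS}
\widehat d_k+\widehat S=\psi_k(t_k+\widehat S).
\end{equation}
The remaining claims follow from $\widehat h_k=\psi_kh_k$.
\end{proof}

A \emph{state of order $m$} is a tuple $X=(S;d_1,\dots,d_m;\rho_1,\dots,\rho_{m-1})$, with the convention $\rho_0=\rho_m=0$. Formulae \eqref{eq:step} define a step on states of any order. For the naive shift $\sigma=d_m$ we have $t_m=q_{m-1}(t_{m-1}-\widehat d_{m-1})=q_{m-1}\rho_{m-1}(t_{m-1}+\widehat S)$, and therefore
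\begin{equation}\label{eq:last}
\widehat d_m=\widehat\rho_{m-1}(\widehat d_{m-1}+\widehat S).
\end{equation}
Algorithm~\ref{alg} is the resulting root finder. It needs $2n+\mathcal O(1)$ storage and about $10m$ operations per step.

\begin{algorithm}[ht]
\caption{Companion dqds with the naive shift, two-parameter form.}\label{alg}
\begin{algorithmic}
\REQUIRE $c_0=1,c_1,\dots,c_n$ and the unit roundoff $u$
\STATE compute $S$, $d_k$, $\rho_k$ from \eqref{eq:init}
\FOR{$m=n,n-1,\dots,2$}
\STATE $\rho_m=0$
\WHILE{$\rho_{m-1}>u$}
\STATE $\sigma=d_m,\quad S=S+\sigma,\quad t=d_1-\sigma,\quad \psi_1=1-\rho_1$
\FOR{$k=1$ \TO $m-1$}
\STATE $\psi_{k+1}=1-\rho_{k+1},\quad y=\rho_k/\psi_k,\quad d_k=\psi_k(t-yS)$
\STATE $q=d_{k+1}/d_k,\quad \rho_k=yq\psi_{k+1},\quad t=tq-\sigma$
\ENDFOR
\STATE $d_m=\rho_{m-1}(d_{m-1}+S)$
\ENDWHILE
\STATE $\widehat x_m=S+d_m$
\ENDFOR
\STATE $\widehat x_1=S+d_1$
\ENSURE $\widehat x_1,\dots,\widehat x_n$
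\end{algorithmic}
\end{algorithm}

To a state we attach monic polynomials $P_k$ and $R_k$ of degree $k\le m$, defined by $P_0=R_0=1$ and
\begin{equation}\label{eq:PR}
P_k=d_kP_{k-1}+(z+S)R_{k-1},\qquad R_k=\psi_kP_k+\rho_kzR_{k-1}.
\end{equation}
Thus $R_m=P_m$ and $P_k(-S)=d_1\cdots d_k$. Eliminating the $R_k$ gives
\begin{equation}\label{eq:three}
P_k=(z+\alpha_k)P_{k-1}-\beta_{k-1}zP_{k-2},\qquad
\alpha_k=d_k+\psi_{k-1}S,\quad \beta_k=\rho_kd_k,
\end{equation}
with $\beta_0=\beta_m=0$. For the initial state $\alpha_k=d_k$ and $\beta_k=d_{k+1}$, and induction gives
\begin{equation}\label{eq:horner}
P_k=z^k+c_1z^{k-1}+\dots+c_k,\qquad P_n=P.
\end{equation}

\begin{lemma}\label{lem:chr}
Suppose that all $\psi_j\ne0$ and that the step \eqref{eq:step} has been carried as far as $\widehat d_k$. Then for $j\le k$
\[
\widehat P_j=R_j,\qquad \widehat\alpha_j-\widehat\beta_{j-1}=\psi_j(S+d_j).
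\]
In particular, a complete step preserves $P_m$.
\end{lemma}
\begin{proof}
Eliminating the $P_j$ from \eqref{eq:PR} shows that the $R_j$ satisfy the recurrence in \eqref{eq:three} with coefficients
\[
\alpha_j^R=\psi_j(S+d_j/\psi_{j-1}),\qquad \beta^R_{j-1}=y_{j-1}\psi_jd_j .
\]
Their difference is $\psi_j(S+d_j)$. By \eqref{eq:step}, $\widehat\beta_{j-1}=\beta^R_{j-1}$, and by \eqref{eq:dS}, $\widehat\alpha_1=\alpha_1^R$. For $j\ge2$,
\[
t_j+\widehat S=S+q_{j-1}t_{j-1}=S+d_j/\psi_{j-1}+y_{j-1}q_{j-1}\widehat S .
\]
Multiplying by $\psi_j$ gives $\widehat d_j+\widehat S=\alpha_j^R+\widehat\rho_{j-1}\widehat S$, that is, $\widehat\alpha_j=\alpha_j^R$.
\end{proof}

\section{Total positivity of the iterates}\label{sec:tp}
A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative. We use three classical facts \cite{A87,C73,SS95}.
\begin{enumerate}
\item[(T1)] Products of TN matrices and nonnegative bidiagonal matrices are TN. So is the inverse of a bidiagonal matrix with positive diagonal and nonpositive off-diagonal entries.
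\item[(T2)] If a nonsingular TN matrix is the product of a unit upper triangular matrix and a lower triangular matrix, in this order, then both factors are TN.
\item[(T3)] If a unit upper triangular matrix is TN and its upper right corner minors of all orders are nonzero, then every minor that does not vanish identically on upper triangular matrices is positive. In particular, all nearby unit upper triangular matrices are TN.
\end{enumerate}
Fact (T2) is the LU theorem for TN matrices with the order of rows and columns reversed.

Suppose that the polynomial $P_m$ of a state has real zeros. We write them as $-x_i$ with $x_1\ge\dots\ge x_m$; from now on the $x_i$ refer to the state under discussion. Expand the $P_k$ in the Newton basis:
\[
\omega_j(z)=\prod_{i=1}^j(z+x_i),\qquad P_k=\sum_{j=0}^k\zeta_{jk}\,\omega_j,\qquad Z=[\zeta_{jk}]_{j,k=0}^{m-1}.
\]
The matrix $Z$ is unit upper triangular.

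\begin{definition}
A state is \emph{positive} if $S\ge0$, all $d_k>0$, $\rho_1,\dots,\rho_{m-1}>0$, the zeros of $P_m$ are real with $x_m>S$, and $Z$ is TN.
\end{definition}

In a positive state every $P_k$ has positive coefficients, and
\begin{equation}\label{eq:lower}
P_k(-x)\ge\omega_k(-x)>0\qquad\mbox{for }x<x_k .
\end{equation}

\begin{lemma}\label{lem:init}
The initial state \eqref{eq:init} is positive.
\end{lemma}
\begin{proof}
Only the condition on $Z$ needs proof. Mark by a superscript $(r)$ the objects built from the roots $x_1,\dots,x_r$. Since $c_k^{(r)}=c_k^{(r-1)}+x_rc_{k-1}^{(r-1)}$, formula \eqref{eq:horner} gives $P_k^{(r)}=P_k^{(r-1)}+x_rP_{k-1}^{(r-1)}$ for $1\le k<r$. Also $P^{(r-1)}_{r-1}=\omega_{r-1}$. Hence
\[
Z^{(r)}=(Z^{(r-1)}\oplus1)(I+x_rN),
\]
where $N$ has ones on the superdiagonal and zeros elsewhere. Now use (T1) and induction.
\end{proof}

The next lemma uses the three-term recurrence, and hence the rank structure of the companion matrix.

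\begin{lemma}\label{lem:corner}
In a positive state, all upper right corner minors of $Z$ are nonzero.
\end{lemma}
\begin{proof}
We have $P_m(0)\ne0$ and $\beta_1,\dots,\beta_{m-1}\ne0$. By \eqref{eq:three}, a common zero of $P_m$ and $P_{m-1}$ would be a zero of $P_0$, so these two polynomials are coprime. Running \eqref{eq:three} backwards gives
\[
z^iP_{m-1-i}\equiv f_iP_{m-1}\pmod{P_m},\qquad \deg f_i\le i,
\]
where $f_{-1}=0$, $f_0=1$ and $\beta_{m-1-i}f_{i+1}=(z+\alpha_{m-i})f_i-zf_{i-1}$.

If the corner minor of order $r$ vanishes, some nonzero linear combination $F$ of $P_{m-r},\dots,P_{m-1}$ is divisible by $\omega_r$. We have $z^{r-1}F\equiv fP_{m-1}\pmod{P_m}$ with $\deg f<r$. Since $\omega_r$ divides $P_m$ and is coprime to $P_{m-1}$, it divides $f$, so $f=0$. Then $P_m$ divides $z^{r-1}F$, and hence $F$. This is impossible because $\deg F<m$.
\end{proof}

\begin{theorem}\label{thm:inv}
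Let $X$ be a positive state of order $m\ge2$. Then all $\rho_k<1$, and $d_m<x_m-S$. For every shift $0\le\sigma<x_m-S$, in particular for the naive shift, the step does not break down and the new state is positive. The new state, like the initial state, satisfies
\begin{equation}\label{eq:cone}
0<\beta_k\le\min(\alpha_k,\alpha_{k+1}),\qquad 1\le k<m.
\end{equation}
\end{theorem}
\begin{proof}
Let $\widehat Z$ be the matrix of Newton coefficients of $R_0,\dots,R_{m-1}$. We have
\[
-(z+S)R_k=d_{k+1}P_k-P_{k+1},\qquad -(z+S)\omega_j=(x_{j+1}-S)\omega_j-\omega_{j+1}.
\]
Modulo $P_m=\omega_m$ these relations say that $M\widehat Z=ZB$. Here $M$ and $B$ are lower bidiagonal with subdiagonal entries $-1$, and with diagonal entries $x_i-S$ and $d_i$ respectively. Thus
\[
M^{-1}Z=\widehat ZB^{-1}.
\]
The left side is nonsingular and TN by (T1), so $\widehat Z$ is TN by (T2).

It follows that $R_k(-x)>0$ for $x<x_m$ and all $k\le m$. By \eqref{eq:PR}, $\psi_k=R_k(0)/P_k(0)>0$. Lemma~\ref{lem:chr} now gives, for $k=1,\dots,m$ in turn,
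\[
\widehat d_k=R_k(-\widehat S)/R_{k-1}(-\widehat S)>0 .
\]
So there is no breakdown, $\widehat\rho_k>0$ for $1\le k<m$, and the new state is positive.

By Lemma~\ref{lem:corner}, $\zeta_{0,m-1}>0$. Hence $P_{m-1}(-S)>\omega_{m-1}(-S)$ and
\[
d_m=P_m(-S)/P_{m-1}(-S)<x_m-S .
\]

Finally, $\beta_k<d_k\le\alpha_k$ in every positive state. The inequality $\beta_k\le\alpha_{k+1}$ holds after a step by Lemma~\ref{lem:chr}, and holds with equality in the initial state.
\end{proof}

Rounding errors will move the state off its exact orbit. The following lemma shows that positivity survives as long as the zeros remain real.

\begin{lemma}\label{lem:path}
Consider a continuous path of states, starting at a positive state, along which $S\ge0$, all $d_k>0$ and $P_m$ has only real zeros.
\begin{enumerate}
\item[(i)] If $\rho_1,\dots,\rho_{m-1}>0$ along the path, then all its states are positive.
\item[(ii)] Suppose the same holds except that $\rho_{m-1}=0$ at the endpoint. Then $S+d_m=x_m$ there, and dropping $d_m$ and $\rho_{m-1}$ leaves a positive state of order $m-1$.
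\end{enumerate}
\end{lemma}
\begin{proof}
The ordered zeros, and hence $Z$, vary continuously. The inequality $x_m>S$ persists because $P_m(-S)=d_1\cdots d_m\ne0$. In case (i), the set of path parameters at which $Z$ is TN is closed. It is also open, by Lemma~\ref{lem:corner} and (T3). This proves (i).

In case (ii), $Z$ is TN at the endpoint by continuity, and there $P_m=(z+S+d_m)P_{m-1}$. So $P_{m-1}$ is a product of $m-1$ of the factors $z+x_i$. Its coefficient of $z^{m-2}$ is $x_1+\dots+x_{m-1}+\zeta_{m-2,m-1}\ge x_1+\dots+x_{m-1}$, which forces $P_{m-1}=\omega_{m-1}$. The matrix of the shortened state is therefore the leading submatrix of $Z$, which is TN.
\end{proof}

\section{Convergence in exact arithmetic}\label{sec:exact}
For a positive state and a point $\xi\in(x_m,x_{m-1})$, define
\begin{equation}\label{eq:Y}
Y=\frac{(\xi-S)P_{m-1}(-\xi)}{|P_m(-\xi)|}-1 .
\end{equation}
This measure of progress does not involve the zeros explicitly, which will make it usable in the presence of rounding errors.

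\begin{lemma}\label{lem:Y}
We have $Y\ge(x_m-S)/(\xi-x_m)>0$. A step with the naive shift gives
\[
\widehat Y\le\frac{Y^2}{4(1+Y)},\qquad 1+\widehat Y\le\frac{P_m(\xi)}{|P_m(-\xi)|},\qquad \widehat d_m\le Yd_m .
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:lower} and $P_m(-\xi)=-(\xi-x_m)\omega_{m-1}(-\xi)$. Put $\theta=d_m/(\xi-S)$. By \eqref{eq:PR},
\begin{equation}\label{eq:eval}
(\xi-S)R_{m-1}(-\xi)=d_mP_{m-1}(-\xi)-P_m(-\xi).
\end{equation}
Since $\widehat P_{m-1}=R_{m-1}$, this gives $1+\widehat Y=(1-\theta)(1+\theta(1+Y))$. Thus $\widehat Y=\theta Y-\theta^2(1+Y)$, and maximizing over $\theta$ gives the first bound. The second follows from
\[
(\xi-\widehat S)R_{m-1}(-\xi)\le\xi R_{m-1}(\xi)\le P_m(\xi).
\]
For the third, note that $P_{m-1}(-x)/\omega_{m-1}(-x)=\sum_j\zeta_{j,m-1}\prod_{j<i<m}(x_i-x)^{-1}$ is nondecreasing for $x<x_{m-1}$. Hence
\[
\frac{x_m-S}{d_m}=\frac{P_{m-1}(-S)}{\omega_{m-1}(-S)}\le\frac{P_{m-1}(-\xi)}{\omega_{m-1}(-\xi)}\le1+Y .
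\]
By Theorem~\ref{thm:inv}, $\widehat d_m<x_m-S-d_m\le Yd_m$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $p$ have roots $x_1\ge\dots\ge x_n>0$. Apply \eqref{eq:orig} to the factors of its companion matrix in exact arithmetic, with the naive shift and without deflation. Let $S_j$ be the sum of the first $j$ shifts. Then no breakdown occurs, $0=S_0<S_1<\dots<x_n$, and
\[
\frac{x_n-S_j}{x_n}\le2\cdot4^{-j/n}.
\]
After $j\ge1$ steps, $\rho_{n-1}\le(x_n-S_j)/S_j$. If $x_n$ is simple, then also
\[
\frac{x_n-S_j}{x_n}\le4^{-j}\prod_{i<n}\frac{x_i}{x_i-x_n},
\]
and $S_j\to x_n$ with R-order at least two.
\end{theorem}
\begin{proof}
Absence of breakdown and monotonicity follow from Proposition~\ref{prop:equiv}, Lemma~\ref{lem:init} and Theorem~\ref{thm:inv}. The bound on $\rho_{n-1}$ follows from \eqref{eq:last} and $d_n<x_n-S$.

Fix $j$, take $\xi\in(S_j,x_n]$, and put $\Phi=(\xi-S)P_{n-1}(-\xi)$. Identity \eqref{eq:eval} still holds, but now $P_n(-\xi)\ge0$. So in each of the first $j$ steps, with $\theta=d_n/(\xi-S)\in(0,1)$,
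\[
\widehat\Phi\le\theta(1-\theta)\Phi\le\Phi/4 .
\]
Initially $\Phi=c_n-P(-\xi)\le x_1\cdots x_n$ by \eqref{eq:horner}. Since $P_{n-1}(-\xi)\ge\omega_{n-1}(-\xi)$, we obtain
\[
(\xi-S_j)\prod_{i<n}(x_i-\xi)\le4^{-j}x_1\cdots x_n .
\]
The choice $\xi=x_n$ gives the second estimate. The choice $\xi=(S_j+x_n)/2$ gives the first, because $(x_i-\xi)/x_i\ge(x_n-\xi)/x_n$.

If $x_n$ is simple, fix instead $\xi\in(x_n,x_{n-1})$. Lemma~\ref{lem:Y} gives $\widehat Y\le\min(Y,Y^2)/4$ and $x_n-S\le(\xi-x_n)Y$, which proves the last claim.
\end{proof}

\section{Rounding errors in one step}\label{sec:step}
We use the logarithmic form of the standard error model \cite{O78}. The symbol $\er j$ denotes a factor $e^\vartheta$ with $|\vartheta|\le ju$, where $0<u<1$. Every arithmetic operation returns its exact result times $\er1$; overflow and underflow are excluded. For polynomials of equal degree with positive coefficients put
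\[
\dist\Bigl(\sum a_kz^k,\sum b_kz^k\Bigr)=\max_k|\log(a_k/b_k)| .
\]
This metric does not increase when both arguments are multiplied by one polynomial with positive coefficients. The symbols $\preceq$, $\succeq$ and the absolute value of a polynomial are understood coefficientwise.

The recurrence \eqref{eq:three} contains subtractions. Condition \eqref{eq:cone} limits their effect.

\begin{lemma}\label{lem:cone}
Assume \eqref{eq:cone}. If each $\alpha_k$ and $\beta_k$ changes by a relative amount at most $\eta<1$, then the resulting polynomial $\widetilde P_m$ satisfies
\[
|\widetilde P_m-P_m|\preceq\bigl((1-\eta)^{-m^2}-1\bigr)P_m .
\]
The same bound holds with $P_{m-1}$ in place of $P_m$.
\end{lemma}
\begin{proof}
The polynomial $P_m$ is the determinant of a tridiagonal matrix with diagonal entries $z+\alpha_k$ and with products of opposite off-diagonal entries $\beta_kz$. Let $Q_k$ be the determinant of the block with indices $k,\dots,m$, and let $Q_{m+1}=1$, $Q_{m+2}=0$. Put $D_k=P_k-zP_{k-1}$. Then $D_1=\alpha_1$ and
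\[
D_k=(\alpha_k-\beta_{k-1})P_{k-1}+\beta_{k-1}D_{k-1},
\]
so $D_k\succeq0$ and $P_k\succeq0$ by induction. Condition \eqref{eq:cone} is preserved by restriction to a block and by reversal of the indices. Hence all determinants of contiguous diagonal blocks are $\succeq0$, and $Q_{k+1}\succeq zQ_{k+2}$. The polynomials $W_k=Q_{k+1}-\beta_kQ_{k+2}$ satisfy $W_m=1$ and $W_k=(\alpha_{k+1}-\beta_k)Q_{k+2}+zW_{k+1}$, so they too are $\succeq0$.

Put $E_0=0$ and
\[
E_k=-\beta_k\frac{\partial P_m}{\partial\beta_k}=\beta_kzP_{k-1}Q_{k+2},\qquad
F_k=\alpha_k\frac{\partial P_m}{\partial\alpha_k}=\alpha_kP_{k-1}Q_{k+1}.
\]
Then
\[
P_m=P_kQ_{k+1}-E_k=D_kQ_{k+1}+zP_{k-1}W_k\succeq D_kQ_{k+1}.
\]
Using $\beta_k\le\alpha_k$ and $zQ_{k+2}\preceq Q_{k+1}$, we get
\[
E_k\preceq F_k=D_kQ_{k+1}+E_{k-1}\preceq P_m+E_{k-1}.
\]
Therefore $E_k\preceq F_k\preceq kP_m$, and $\sum_{k\le m}F_k+\sum_{k<m}E_k\preceq m^2P_m$.

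Let $P^{[\tau]}$ be the determinant with parameters $(1+\tau)\alpha_k$ and $(1-\tau)\beta_k$, where $0\le\tau\le\eta$. These parameters satisfy \eqref{eq:cone}, so $\partial_\tau P^{[\tau]}\preceq m^2P^{[\tau]}/(1-\tau)$. Hence $P^{[\eta]}\preceq(1-\eta)^{-m^2}P_m$.

A general perturbation may violate \eqref{eq:cone}, but it is dominated by this one. Indeed, $P_m$ is affine in each parameter. A mixed derivative involving $i$ of the $\beta_k$ is either zero or $(-z)^i$ times a product of block determinants. Comparing the finite Taylor expansions term by term gives $|\widetilde P_m-P_m|\preceq P^{[\eta]}-P_m$. The claim for $P_{m-1}$ follows by restriction.
\end{proof}

Two kinds of perturbation of a state will occur.
\begin{itemize}
\item An \emph{input perturbation} multiplies each $d_k$ by $\er{12}$ and each $y_k$ by $\er5$, and keeps $S$ and $d_m$.
\item An \emph{output perturbation} multiplies each $d_k$ by $\er{32}$, each $\rho_k$ by $\er{21}$, and $S$ by $\er1$.
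\end{itemize}

\begin{lemma}\label{lem:pert}
Let $X$ be a positive state of order $m\ge2$, and let $m^3u\le10^{-4}$. An input perturbation moves $P_m$ and $P_{m-1}$ by a distance at most $5m^3u$. If $X$ satisfies \eqref{eq:cone}, an output perturbation keeps their coefficients positive and moves them by at most $45m^3u$.
\end{lemma}
\begin{proof}
An input perturbation multiplies $\rho_k=y_k/(1+y_k)$ and $\psi_k=1/(1+y_k)$ by factors $\er5$. All terms in \eqref{eq:PR} are nonnegative, so the polynomials move by at most $17mu\le5m^3u$.

For the second claim, differentiate \eqref{eq:three} at $z=0$. For every $k$,
\[
\frac m{x_m}\ge\sum_i\frac1{x_i}=\frac{P_m'(0)}{P_m(0)}
=\sum_{j\le m}\frac1{\alpha_j}-\sum_{j<m}\frac{\beta_j}{\alpha_j\alpha_{j+1}}\ge\frac1{\alpha_k}.
\]
The last inequality uses $\beta_j\le\alpha_{j+1}$ for $j<k$ and $\beta_j\le\alpha_j$ for $j\ge k$. Thus $S<x_m\le m\alpha_k$. An output perturbation changes $\alpha_k=d_k+S-\rho_{k-1}S$ by at most $33ud_k+24uS\le41mu\,\alpha_k$, and $\beta_k$ by at most $54u\beta_k$. Lemma~\ref{lem:cone} with $\eta=41mu$ bounds the relative change of each coefficient by $42m^3u$, and the claim follows.
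\end{proof}

\begin{lemma}\label{lem:mixed}
Apply one floating point step of Algorithm~\ref{alg} to a positive state $X$. There is an input perturbation $\widetilde X$ of $X$ with the following property. If the exact naive step takes $\widetilde X$ to a positive state $X'$, then the floating point step does not break down, and its result $\widehat X$ is an output perturbation of $X'$.
\end{lemma}
\begin{proof}
Here $\psi_k,y_k,t_k,q_k$ and the hatted quantities denote computed values. Put $S'=S+\sigma$, so that $\widehat S=S'\er1$. Let $\widetilde t_k$ be the difference that is rounded to give $t_k$. In particular $\widetilde t_1=d_1-\sigma$, and we set $\widetilde d_1=d_1$. For $k<m$,
\[
\widehat d_k=\psi_k\bigl(t_k-y_k\widehat S\er1\bigr)\er2=\psi_k(\widetilde t_k-\widetilde y_kS')\er3,
\qquad \widetilde y_k:=y_k\er3=\frac{\rho_k}{1-\rho_k}\er5 .
\]
Then $\widetilde\psi_k=1/(1+\widetilde y_k)=\psi_k\er6$. With $d_k'=\widetilde\psi_k(\widetilde t_k-\widetilde y_kS')$ we get
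\[
\widehat d_k=d'_k\er9,\qquad q_k=(d_{k+1}/d'_k)\er{10}.
\]
For $k\le m-2$ we have $\widetilde t_{k+1}=\widetilde t_k\widetilde q_k-\sigma$ with $\widetilde q_k=q_k\er2$, and we define $\widetilde d_{k+1}=\widetilde q_kd'_k=d_{k+1}\er{12}$. For $k=m-1$ put $\widetilde d_m=d_m$ and $\widetilde q_{m-1}=d_m/d'_{m-1}$.

This defines $\widetilde X$, and the quantities with tildes and primes satisfy \eqref{eq:step} exactly. If the computation is stopped by $\widehat d_k=0$, leave the remaining entries of $\widetilde X$ unperturbed. Then $d'_k=0$, so the hypothesis on $X'$ excludes this case.

For all $k<m$ we have $q_k=\widetilde q_k\er{10}$, and so $\widehat\rho_k=\rho_k'\er{3+10+6+2}=\rho_k'\er{21}$. Finally, \eqref{eq:last} and the positivity of $d'_{m-1}$ and $S'$ give $\widehat d_m=d'_m\er{21+9+2}=d'_m\er{32}$.
\end{proof}

\section{Termination and backward stability}\label{sec:main}
We can now say precisely what it means for the roots to be robustly real.

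\begin{definition}
A polynomial with positive coefficients is \emph{$\varepsilon$-real} if every polynomial within distance $\varepsilon$ of it has only real simple zeros.
\end{definition}

\begin{lemma}\label{lem:gap}
Let $F=\prod_{i\le m}(z+x_i)$, with $m\ge2$ and $x_1>\dots>x_m>0$, be $\varepsilon$-real for some $\varepsilon>0$. Then $-F(-\xi)=(1-e^{-\varepsilon})F(\xi)$ for some $\xi\in(x_m,x_{m-1})$.
\end{lemma}
\begin{proof}
For $0\le\tau\le1-e^{-\varepsilon}$ the polynomial $F(z)+\tau F(-z)$ is within distance $\varepsilon$ of $F$, so its zeros are real and negative. Let $-x(\tau)$ be the largest. The function $x(\tau)$ is continuous, $x(0)=x_m$, and $F(-x(\tau))=-\tau F(x(\tau))<0$ for $\tau>0$. Hence $x(\tau)$ stays in $(x_m,x_{m-1})$ for $\tau>0$. Take $\xi=x(1-e^{-\varepsilon})$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\ell=\lceil\log_2(1/u)\rceil$ and $\Delta=100n^4\ell u$. Suppose that $4\Delta\le1$ and that $P$ is $4\Delta$-real. Then Algorithm~\ref{alg}, executed in the arithmetic of Section~\ref{sec:step}, does not break down and takes at most $2\ell$ steps per root. After $\mathcal O(n^2\ell)$ operations it returns positive numbers $\widehat x_1,\dots,\widehat x_n$ with
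\[
\dist\Bigl(\prod_{i=1}^n(z+\widehat x_i),\,P\Bigr)\le\Delta .
\]
\end{theorem}
\begin{proof}
Put $\varepsilon=4\Delta$ and $\delta=50n^3u$, so that $\Delta=2n\ell\delta$. From $1\ge\varepsilon\ge6400\,\ell\,2^{-\ell}$ we get
\begin{equation}\label{eq:const}
\ell\ge17,\qquad \varepsilon\ge10^5\,2^{-\ell},\qquad \delta\le\varepsilon/272,\qquad n^3u\le10^{-4}.
\end{equation}
A \emph{stage} is the part of the run with a fixed $m$. Let $G$ be the product of the factors $z+\widehat x_i$ found so far.

\emph{Part 1: positivity and the backward error.} We show by induction that, as long as no stage has taken more than $2\ell$ steps, all states are positive and $\dist(GP_m,P)\le\Delta$. We charge $\delta$ for the initialization, $\delta$ for each step and $3u$ for each root. The total is at most
\[
\delta+2\ell(n-1)\delta+3nu\le\Delta .
\]
Within this budget $GP_m$, and hence $P_m$, has real simple zeros.

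Every input or output perturbation can be performed continuously, by scaling the exponents of its factors. Lemma~\ref{lem:pert} bounds the movement of $P_m$ along the whole path, and it assumes positivity only at the starting point. So the zeros stay real, and Lemma~\ref{lem:path}(i) shows that the endpoint is positive.

The computed initial state is an output perturbation of the exact one, which is positive and satisfies \eqref{eq:cone}. Hence it is positive, at a cost of at most $\delta$.

Next consider a step from a positive state $X$. The state $\widetilde X$ of Lemma~\ref{lem:mixed} is positive, at a cost of $5n^3u$. By Theorem~\ref{thm:inv}, the exact step gives a positive state $X'$ that satisfies \eqref{eq:cone} and has the same $P_m$. Therefore the computed state $\widehat X$ exists and is positive, at a further cost of $45n^3u$.

Finally consider a deflation. By \eqref{eq:PR},
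\[
P_m=(z+S+d_m)P_{m-1}-\rho_{m-1}(z+S)(P_{m-1}-zR_{m-2}),
\]
and $0\preceq P_{m-1}-zR_{m-2}\preceq P_{m-1}$. So decreasing $\rho_{m-1}\le u$ continuously to zero moves $P_m$ by at most $-\log(1-u)\le2u$. By Lemma~\ref{lem:path}(ii) the shortened state is positive. Rounding the positive number $S+d_m$ costs another $u$. The last root comes from $P_1=z+S+d_1$ at a cost of $u$. This completes the induction.

\emph{Part 2: the length of a stage.} Let $F$ be the polynomial $P_m$ at the start of a stage. By Part~1, $F$ is $(3\varepsilon/4)$-real. Since $1-e^{-3\varepsilon/4}\ge\varepsilon/2$, Lemma~\ref{lem:gap} gives $\xi\in(x_m,x_{m-1})$ with $-F(-\xi)\ge\varepsilon F(\xi)/2$.

During the first $2\ell$ steps of the stage, including the connecting paths, $\dist(P_m,F)\le2\ell\delta\le\varepsilon/8$. Hence
\[
-P_m(-\xi)\ge\bigl(\varepsilon/2-(e^{\varepsilon/8}-1)\bigr)e^{-\varepsilon/8}P_m(\xi)\ge\varepsilon P_m(\xi)/4 .
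\]
In particular no zero crosses $-\xi$, so the same $\xi$ can be used in \eqref{eq:Y} throughout. With $\kappa=4/\varepsilon$, the last inequality says that $\prod_{i\le m}(x_i+\xi)/|x_i-\xi|\le\kappa$. Each factor of this product exceeds one, and the $\zeta_{j,m-1}$ are nonnegative. Therefore
\[
P_m(\xi)\le\kappa|P_m(-\xi)|,\qquad P_{m-1}(\xi)\le\kappa P_{m-1}(-\xi),\qquad S\le\kappa(\xi-S).
\]
By Lemma~\ref{lem:pert} and \eqref{eq:const}, one input or output perturbation changes each of the three factors in $1+Y$ by a relative amount at most $\kappa(e^\delta-1)\le0.015$. Two perturbations thus multiply $1+Y$ by at most $(1.015^2/0.985)^2<1.1$.

Let $\sigma_j$ be the shift in step $j$ of the stage, and let $Y_j$ be the value of $Y$ at the corresponding state $\widetilde X$. Lemma~\ref{lem:Y} gives
\[
Y_2\le1.1\kappa\le5/\varepsilon,\qquad Y_{j+1}\le1.1(1+Y_j/4)-1\le0.1+Y_j/2 .
\]
Hence $Y_j\le0.2+2^{2-j}\cdot5/\varepsilon$ for $j\ge2$, and by \eqref{eq:const} $Y_j\le0.21$ for $j\ge\ell-2$. For these $j$, the last bound of Lemma~\ref{lem:Y} gives
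\[
\sigma_{j+1}\le e^{32u}Y_j\sigma_j\le\sigma_j/4 ,
\]
where $\sigma_{j+1}$ is the computed $d_m$ after step $j$. After such a step the computed values satisfy $S\ge e^{-2\ell u}\sigma_{\ell-2}$ and $\sigma_{j+1}\ge e^{-2u}\rho_{m-1}S$. Consequently
\[
\rho_{m-1}\le2\sigma_{j+1}/\sigma_{\ell-2}\le2\cdot4^{-(j+3-\ell)} .
\]
For $j=2\ell-3$ this is at most $2^{-\ell}\le u$, so the stage ends no later than that step. Part~1 therefore applies to the whole run.
\end{proof}

\section{The test polynomials}\label{sec:tests}
We report no new experiments, but compare the hypotheses with the tests in \cite[\S7]{Z12}.

\textbf{Tests 1 and 2.} The roots are $i$ and $1/i$, respectively, so Theorem~\ref{thm:exact} applies for every $n$. Theorem~\ref{thm:main} applies for each $n$ once $u$ is small enough. These polynomials are badly conditioned, so in double precision it covers only small degrees.

\textbf{Test 3.} Here $x_i=\lambda^i$ with $\lambda=0.6$. At the $n+1$ points $\xi=\lambda^{i+1/2}$, $0\le i\le n$, the values $P(-\xi)$ alternate in sign, and
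\[
\frac{|P(-\xi)|}{P(\xi)}\ge\prod_{j=0}^\infty\left(\frac{1-\lambda^{j+1/2}}{1+\lambda^{j+1/2}}\right)^2>1.2\cdot10^{-4}.
\]
Hence $P$ is $10^{-4}$-real for every $n$, although its coefficients range over a factor exponential in $n^2$. In double precision $4\Delta<1.5\cdot10^{-5}$ for $n\le50$. The hypotheses of Theorem~\ref{thm:main} on $P$ and $u$ therefore hold for all the degrees tested. The worst-case bound $\Delta$ is much larger than the errors observed in \cite{Z12}.

\textbf{Test 4.} This test has roots of both signs, and for such polynomials real roots alone are not enough. For $p(x)=x^2-\gamma x-1$ with small $\gamma$, the roots are close to $\pm1$ and well conditioned. The initial factorization does not exist if $\gamma=0$. Otherwise $d_1=\gamma$, $d_2=-1/\gamma$ and $\rho_1=-1/\gamma^2$. The sum of the roots is $d_1+d_2-\rho_1d_1$, and a relative error $u$ in $\rho_1$ changes it by $u/|\gamma|$.

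\section*{Conclusion}
For a polynomial with positive roots, the companion dqds iterates are governed by a totally nonnegative matrix of Newton coefficients. In exact arithmetic this rules out breakdown and makes the naive shift globally convergent. If the roots also remain real and simple under small relative changes of the coefficients, the structure survives rounding, and the two-parameter form is a coefficientwise backward stable root finder of cost $\mathcal O(n^2\log(1/u))$. We have not analyzed rounding errors in the redundant form \eqref{eq:orig}, for multiple roots, or for comrade matrices, and we do not claim that the factor $n^4$ is sharp.

\end{document}
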